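# Minimax comparison of marginal densities in spatial-temporal models with unknown mean and scale

Claude

*Autonomous unpublished manuscript*

**Abstract** A random field is observed at $T$ times on two regions of $N$ sites each, and every site has its own unknown mean and scale. We test whether the standardized errors have the same density on both regions. The densities are $\beta$-Hölder with bounded fourth moment, and distance is measured in $L^2$ of a fixed interval. For independent sites and finite-range dependence in time, the minimax separation for all $N\ge2$, $T\ge4$ is of order
$$(NT)^{-2\beta/(4\beta+1)}+\Big[T\min\big\{T,\log\big(e+NT^{-(\beta-3/4)_+}\big)\big\}\Big]^{-\beta/2}.$$
Thus the rate for known mean and scale is attainable exactly when $N=O(T^{\beta-3/4})$. Further sites help only logarithmically, and no number of sites gives a separation of smaller order than $T^{-\beta}$. We also obtain the minimax rate for estimating the density, with an upper bound that allows long-range spatial dependence.

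**Keywords** Spatio-temporal data · Density estimation · Two-sample test · Incidental parameters

**Mathematics Subject Classification** 62G10 · 62G07 · 62C20 · 62M40

## 1 Introduction

Averaging along a path or over a surface can make a marginal density much easier to estimate. This was shown by Castellana and Leadbetter (1986) for continuous time processes and by Llop et al. (2011) for samples of curves. Forzani et al. (2013) treated random fields that evolve in time. For an arbitrary mean function they subtracted the time average at each site and obtained the rates $T^{-\gamma}$, $\gamma<1/4$. In their application to brain images they also divided by a scale function, in order to learn whether gray and white matter differ in anything besides mean and scale. They answered by comparing two density estimates visually.

We determine how small a difference can be detected in such an experiment. The model is
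$$\mathcal X_t(\mathbf s)=\mu(\mathbf s)+\sigma(\mathbf s)e_t(\mathbf s),\qquad \mathbf s\in\mathbf S_1\cup\mathbf S_2,\quad t=1,\dots,T,\tag{1}$$
where $\mathbf S_1,\mathbf S_2$ are disjoint sets of $N$ sites and the functions $\mu$ and $\sigma>0$ are arbitrary. The errors have mean zero, variance one and density $f_i$ on $\mathbf S_i$. The null hypothesis is $f_1=f_2$.

If $\mu$ and $\sigma$ are known and the errors are independent, each region supplies $NT$ observations. The minimax separation for $\beta$-Hölder densities is then $(NT)^{-2\beta/(4\beta+1)}$ (Ingster 1987; Arias-Castro et al. 2018). If they are unknown, each site brings two new parameters, as in Neyman and Scott (1948). Theorem 1 gives the resulting rate for all $N$ and $T$, for independent sites and finite-range dependence in time. The rate has three regimes:

- For $N=O(T^{\beta-3/4})$ the unknown mean and scale cost nothing.
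- Beyond that size the rate is $T^{-\beta/2}$, improved only by a logarithm in the number of sites.
- Once $N$ is exponential in $T$, the rate stays at $T^{-\beta}$.

The result extends to geometric mixing in time, under a variance condition, when $\log N\le\sqrt T$. Theorem 2 is the analogue for estimation, and its upper bound allows dependent sites.

Earlier work covers other settings. When the mean and scale are smooth, error distributions can be compared through residuals (Pardo-Fernández 2007). For fixed $T$, the error law can be recovered from replicates under conditions on its characteristic function (Li and Vuong 1998; Comte and Kappus 2015; see Hart and Cañette 2011 for varying scales). It has long been known that identification can fail without such conditions (Kagan et al. 1973), and our Lemma 4 is a quantitative example of that kind. For growing $T$, corrections of fixed order for incidental parameters were developed by Hahn and Newey (2004), Dhaene and Jochmans (2015) and Bonhomme et al. (2024). We know of no previous minimax rate for the testing problem in (1).

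Our estimator uses a correction whose order grows with $N$. It combines three known devices: the median of means (Nemirovski and Yudin 1983), unbiased estimation of Taylor polynomials on split samples (Koltchinskii and Li 2023), and polynomials of logarithmic degree (Lepski et al. 1999; Cai and Low 2011). One of the lower bounds adapts Ingster's mixture method to the information left after centering.

Section 2 fixes the dependence notions. Section 3 contains the procedures and the theorems, and Sect. 4 gives examples. Appendix A collects known facts. The main results are proved in Appendix B and the lemmas in Appendix C.

## 2 Dependence notions

Write $e_t=(e_t(\mathbf s))_{\mathbf s}$ for the error field at time $t$, and TV for the total variation distance.

**Definition 1** The *coefficient of absolute regularity* $b(r)$ is the supremum over $t$ of the TV distance between the joint law of $(e_u)_{u\le t}$ and $(e_u)_{u>t+r}$ and the product of their laws.

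**Definition 2** Let $\varrho(\mathbf s,\mathbf s')$ be the maximal correlation between the series $(e_t(\mathbf s))_t$ and $(e_t(\mathbf s'))_t$, that is, the largest correlation between square integrable functions of them. The *effective number of sites* of $\mathbf S_i$ is
$$N_i^{\rm eff}=N^2\Big/\sum_{\mathbf s,\mathbf s'\in\mathbf S_i}\varrho(\mathbf s,\mathbf s').$$

It lies between $1$ and $N$, and equals $N$ for independent sites.

## 3 Density estimation and testing

### 3.1 Setting and notation

Fix $\beta>0$, an interval $I=[-R,R]$ and a constant $L\ge L_0(\beta)$, where $L_0(\beta)$ is sufficiently large. Let $k$ be the largest integer strictly smaller than $\beta$. The class $\mathcal F$ consists of the densities $f$ with mean $0$, variance $1$ and fourth moment at most $L$ such that
$$\max_{j\le k}\|f^{(j)}\|_\infty\le L,\qquad |f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}.$$
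Throughout, $N\ge2$ and $T\ge4$. We use the following assumptions.

**H1** For $\mathbf s\in\mathbf S_i$, every $e_t(\mathbf s)$ has density $f_i\in\mathcal F$.

**H2** $b(m)=0$ for a fixed integer $m\ge0$.

**H2′** $\log N\le\sqrt T$, $b(r)\le LNe^{-r/L}$ for all $r$, and for every site, time interval $J$ and function $g$,
$$\operatorname{var}\sum_{t\in J}g(e_t(\mathbf s))\le L|J|\operatorname{var}g(e_1(\mathbf s)).\tag{2}$$

**H3** The $2N$ series $(e_t(\mathbf s))_t$ are mutually independent.

Under H1 and H2, inequality (2) holds with $2m+1$ in place of $L$. The temporal dependence may change from site to site, also under the null hypothesis.

For $a\in\{1/2,1\}$ put
$$Q_a=NT^{-(\beta-1+a/2)_+},\qquad \ell_a=\min\{T,\log(e+Q_a)\},$$
$$r_a(N,T)=(NT)^{-\beta/(2\beta+a)}+(T\ell_a)^{-\beta/2}.\tag{3}$$
The value $a=1/2$ corresponds to testing and $a=1$ to estimation. Constants $c,C$ are positive and may change from line to line. They depend only on $\beta,R,L,m$ and, in Theorem 1, on the error level.

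### 3.2 The estimator at one site

Fix a kernel $K$ whose Fourier transform is smooth, real, even, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. Then $K$ extends to an entire function. For $\theta\in\mathbb C^2$ with $|\theta|=\max(|\theta_1|,|\theta_2|)\le1/4$, let
$$\lambda(\theta)=(1+\theta_2-\theta_1^2)^{1/2}.$$
Given $\xi\ge1$, define $k_\gamma(x,y)$, for multi-indices $\gamma=(\gamma_1,\gamma_2)$, by the Taylor expansion
$$\lambda(\theta)\,\xi K\big(\xi\{\theta_1+\lambda(\theta)x-y\}\big)=\sum_\gamma k_\gamma(x,y)\theta^\gamma.\tag{4}$$

Given an integer $D$, let $\kappa=200D+1$, $M=2\kappa+D$ and $n=\lfloor T/(4M)\rfloor$. Cut $\{1,\dots,2Mn\}$ into $2M$ intervals of length $n$ and keep the odd-numbered ones. Call them $J'_1,J''_1,\dots,J'_\kappa,J''_\kappa,J_1,\dots,J_D$. Together with $J_0=\{2Mn+1,\dots,T\}$, these are the *blocks*. At a site $\mathbf s$, omitted from the notation, proceed as follows.

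1. Let $\hat\mu$ and $\hat\sigma^2$ be the medians over $l\le\kappa$ of
$$\frac1n\sum_{t\in J'_l}\mathcal X_t\qquad\text{and}\qquad\frac1{2n^2}\sum_{t\in J'_l,\,u\in J''_l}(\mathcal X_t-\mathcal X_u)^2,$$
respectively. Put $y_t=(\mathcal X_t-\hat\mu)/\hat\sigma$.

2. For $1\le l\le D$ let $Y_l=n^{-1}\sum_{t\in J_l}(y_t,\ y_t^2-1)$. For $|\gamma|=\gamma_1+\gamma_2\le D$ let
$$M_\gamma=\prod_{l\le\gamma_1}Y_{l,1}\prod_{\gamma_1<l\le|\gamma|}Y_{l,2}.$$

3. Define
$$\hat f_{\mathbf s}(x)=\sum_{|\gamma|\le D}\hat c_\gamma(x)M_\gamma,\qquad \hat c_\gamma(x)=\frac1{|J_0|}\sum_{t\in J_0}k_\gamma(x,y_t).\tag{5}$$

The term $\gamma=0$ is an ordinary kernel estimator based on residuals. The other terms remove the effect of the errors in $\hat\mu$ and $\hat\sigma$ up to order $D$. The statistic does not depend on the values of $\mu(\mathbf s)$ and $\sigma(\mathbf s)$.

**Proposition 1** *There are constants $D_0,T_0,c_1,C_0$ with the following property. Assume H1, that (2) holds within each block, and that the blocks are independent. Let $T\ge T_0$, $D_0\le D\le c_1T$ and $1\le\xi\le c_1\sqrt{DT}$, and put $\Gamma=\exp(C_0\xi\sqrt{D/T})$. Then for $\mathbf s\in\mathbf S_i$ and $x\in I$,*
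$$|\mathbb E\hat f_{\mathbf s}(x)-f_i(x)|\le C\xi^{-\beta},\qquad \operatorname{var}\hat f_{\mathbf s}(x)\le C\Gamma\Big(\frac{\xi+D}T+\xi^{-2\beta}\Big).$$
*The covariance operator $\Sigma_{\mathbf s}$ of $\hat f_{\mathbf s}$ in $L^2(I)$ has Hilbert–Schmidt norm*
$$\|\Sigma_{\mathbf s}\|_{\rm HS}\le C\Gamma\Big(\frac{\xi^{1/2}+D}T+\xi^{-2\beta}\Big).$$

Frequencies up to $\sqrt{DT}$ can therefore be recovered, at the price of a factor $e^{CD}$ in the variance. Averaging over the sites pays this price. For a small constant $c$ we take
$$D=\max\{D_0,\lfloor c\ell_a\rfloor\},\qquad \xi=\min\big\{c\sqrt{DT},\,(NT)^{1/(2\beta+a)}\big\}.\tag{6}$$
For $T$ below a constant, the upper bounds that follow are trivial, and we use the zero estimator and the test that never rejects.

### 3.3 Comparing two regions

Use (6) with $a=1/2$, and split each region into two halves. For $j=1,2$, let $\Delta_j$ be the average of $\hat f_{\mathbf s}$ over the $j$th half of $\mathbf S_1$ minus its average over the $j$th half of $\mathbf S_2$. The test rejects when
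$$Z=\int_I\Delta_1(x)\Delta_2(x)\,dx$$
exceeds a suitable constant times $r_{1/2}(N,T)^2$.

The *risk of a test at separation $\rho$* is its largest probability of rejection when $f_1=f_2$, plus its largest probability of acceptance when $\|f_1-f_2\|_{L^2(I)}\ge\rho$. Both suprema run over all $\mu$, $\sigma$ and admissible error laws. A supremum over the empty set is zero.

**Theorem 1** (Minimax separation) *Let $0<\zeta<1$.*

(a) *Under H1, H3 and either H2 or H2′, the test above has risk at most $\zeta$ at separation $Cr_{1/2}(N,T)$.*

(b) *Every test has risk at least $1-\zeta$ at separation $cr_{1/2}(N,T)$. This holds even if all the errors are independent and $\sigma$ is constant on each region.*

*Remark 1* With $Q=NT^{3/4-\beta}$, the first term of $r_{1/2}$ equals $T^{-\beta/2}Q^{-2\beta/(4\beta+1)}$. Hence it determines the rate if and only if $Q$ is bounded. If $N\ge T^{(\beta-3/4)_++\eta}$ for a fixed $\eta>0$, the rate is $(T\min\{T,\log N\})^{-\beta/2}$. In particular, for fixed $T$ no test is consistent against all alternatives as $N\to\infty$.

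*Remark 2* For large $N$, H3 can be replaced by finite-range dependence on $\mathbb Z^d$. Choosing sites alternately from the two regions and deleting their neighbors leaves at least $cN$ independent sites in each region. This does not change the order of (3).

### 3.4 Estimation with dependent sites

Let $1\le N_*\le N_i^{\rm eff}$. Use (6) with $a=1$ and with $N_*$ in place of $N$. Let $\hat f_i$ be the average of $\hat f_{\mathbf s}$ over $\mathbf S_i$, truncated to $[0,L]$.

**Theorem 2** (Minimax estimation)

(a) *Under H1 and either H2 or H2′,*
$$\sup_{x\in I}\mathbb E\big(\hat f_i(x)-f_i(x)\big)^2\le Cr_1(N_*,T)^2.$$

(b) *For every estimator, the supremum of the left side over the models satisfying H1 with independent errors is at least $cr_1(N,T)^2$.*

*Remark 3* If $N_*\le\min_iN_i^{\rm eff}$, rejecting for large $\|\hat f_1-\hat f_2\|_{L^2(I)}$ gives a test at separation $Cr_1(N_*,T)$, by Markov's inequality. This test does not need H3.

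## 4 Examples

### 4.1 A field with long-range dependence

Let the regions be cubes of $\mathbb Z^d$. Suppose the fields $e_t$ are independent and identically distributed, and that each is a sitewise transformation of a Gaussian field with correlations $O(|\mathbf s-\mathbf s'|^{-\alpha})$, $0<\alpha<d$. The maximal correlation of a Gaussian pair is its absolute correlation. Fact 2 of Appendix A then gives $N_i^{\rm eff}\ge cN^{\alpha/d}$.

If $N^{\alpha/d}\ge T^{(\beta-1/2)_++\eta}$ for a fixed $\eta>0$, Theorem 2 and Remark 3 give the rate $(T\min\{T,\log N\})^{-\beta/2}$ for both problems. This is the optimal rate for independent sites.

### 4.2 Ordinary standardization

For independent Gaussian errors, residuals standardized by the sample mean and standard deviation have density proportional to $(1-y^2/(T-1))^{(T-4)/2}$. On $I$ this differs from the normal density by an amount of order $1/T$. Pooling sites does not reduce that bias, whereas Theorem 2 gives errors of smaller order when $\beta>2$ and $N$ is large.

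For $\beta=2$, the first regime of Theorem 1 ends at $N\asymp T^{5/4}$. The data of Forzani et al. (2013) have $T=225$, so $T^{5/4}\approx871$, and regions of 617 and 884 voxels. This comparison ignores constants and the correlation between voxels, but it suggests that the transition occurs at realistic sample sizes.

## 5 Conclusions

For independent sites and finite-range dependence in time, the cost of an arbitrary mean and scale has been determined up to constants for all numbers of sites and times, both for testing and for estimation. After a threshold polynomial in $T$, substantial gains require longer series.

The distances are local to a fixed interval, the tuning uses the class parameters, and the constants have not been optimized. Under geometric mixing we make no claim for $\log N>\sqrt T$. Under general spatial dependence we do not claim that the test of Remark 3 is optimal when the number of sites is small.

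## Appendix A: Auxiliary results

**Fact 1** (see Yu 1994) If $M+1$ intervals of time are separated by at least $n$ omitted times, the TV distance between the joint law of the corresponding blocks and the product of their laws is at most $Mb(n)$. This follows from Definition 1 by induction.

**Fact 2** (Witsenhausen 1975) If the pairs $(U_j,V_j)$ are independent, the maximal correlation between $(U_j)_j$ and $(V_j)_j$ is the largest of the maximal correlations of the pairs.

**Fact 3** For symmetric kernels, write $k_1\preceq k_2$ if $k_2-k_1$ is positive semidefinite. By the Schur product theorem, $0\preceq k_1\preceq k_2$ implies $k_1^j\preceq k_2^j$ for the pointwise powers. Also, $k_1\preceq k_2$ implies $\mathbb Ek_1(h,h')\le\mathbb Ek_2(h,h')$ when $h,h'$ are independent with the same finitely supported law.

**Fact 4** (Meyer 1992) There is a real Schwartz function $\psi$ whose integer translates are orthonormal in $L^2(\mathbb R)$ and whose Fourier transform vanishes on $[-1,1]$.

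## Appendix B: Proofs of the main results

### Proof of Proposition 1

Write $f=f_i$, $\varepsilon=n^{-1/2}\asymp\sqrt{D/T}$, $A=(\hat\mu-\mu)/\sigma$ and $B=\hat\sigma/\sigma$. Let $\mathbb E'$ denote expectation given the blocks used in step 1. Conditionally on these blocks, every $y_t$ in $J_0,\dots,J_D$ has density $p(y)=Bf(A+By)$, and
$$\mathbb E'Y_l=\theta:=\big(-A/B,\ (1+A^2)/B^2-1\big).$$
On the event $G=\{|\theta|\le1/8\}$ we have $\lambda(\theta)=1/B$. So on $G$ the Hölder norm of $p$ is at most $C$, and
$$f(x)=\lambda(\theta)\,p(\theta_1+\lambda(\theta)x).\tag{7}$$

**Lemma 1** *If $c_1$ is small, then $(\mathbb E|\theta|^q)^{1/q}\le C\varepsilon$ for $1\le q\le4D$.*

**Lemma 2** *Put $u_0=C$ and $u_j=(C+C\xi/j)^j$ for $j\ge1$, and let $x\in I$.*

(i) *$|k_\gamma(x,y)|\le u_{|\gamma|}\,\xi(1+\xi|x-y|)^{-2}$.*

(ii) *Let $p$ have $\beta$-Hölder norm at most $C$, and let $\Psi_x$ be the integral of the left side of (4) against $p(y)\,dy$. For real $\theta$ with $|\theta|\le1/8$ and for $\gamma\ne0$,*
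$$|\Psi_x(\theta)-\lambda(\theta)p(\theta_1+\lambda(\theta)x)|\le C\xi^{-\beta},\qquad \frac{|\partial^\gamma\Psi_x(\theta)|}{\gamma!}\le v_{|\gamma|}:=C^{|\gamma|}+\xi^{-\beta}u_{|\gamma|}.$$

*Preliminary bounds.* There are $j+1\le2^j$ indices of order $j$, and $u_j\le(2C)^j+(2C\xi)^j/j!$ for $j\ge1$. Thus, for $C_0$ large and $c_1$ small,
$$\sum_\gamma u_{|\gamma|}(C\varepsilon)^{|\gamma|}\le C\Gamma^{1/2},\qquad \sum_{\gamma\ne0}v_{|\gamma|}(C\varepsilon)^{|\gamma|}\le C(\varepsilon+\xi^{-\beta}\Gamma^{1/2}).\tag{8}$$
Moreover $\Gamma\le e^{C_0D}$ and $\xi\le T$. For $D_0\ge5(\beta+2)$ and $T_0$ large,
$$(C\varepsilon)^D\le T^{-\beta-2}.\tag{9}$$
Indeed, $C\varepsilon\le T^{-1/5}$ if $D\le\sqrt T$, and otherwise $(C\varepsilon)^D\le2^{-\sqrt T}$.

Let $\bar e$ and $\bar q$ be the averages of $e_t$ and $e_t^2$ over $J_l$. Then
$$Y_l-\theta=\big(\bar e/B,\ (\bar q-1-2A\bar e)/B^2\big).$$
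Each of $B^{-1}$, $B^{-2}$ and $|A|B^{-2}$ is at most $1+|\theta|$. By (2) and the independence of the blocks,
$$\mathbb E'M_\gamma=\theta^\gamma,\qquad(\mathbb E'M_\gamma^2)^{1/2}\le\{C(\varepsilon+|\theta|)\}^{|\gamma|}.\tag{10}$$
The variables $\hat c_\gamma$ are conditionally independent of the $M_\gamma$. Their conditional means are $c_\gamma(x)=\partial^\gamma\Psi_x(0)/\gamma!$.

*The event $G^c$.* We have $|\hat c_\gamma|\le\xi u_{|\gamma|}$ and $\mathbb 1_{G^c}\le(8|\theta|)^D$. Lemma 1, Minkowski's inequality and (8)–(10) give
$$\big\|(\hat f_{\mathbf s}(x)-f(x))\mathbb 1_{G^c}\big\|_{L^2(P)}\le C\xi\,(C\varepsilon)^D\Gamma^{1/2}\le C\xi^{-\beta}.\tag{11}$$

*Bias.* By (10), $\mathbb E'\hat f_{\mathbf s}(x)$ is the Taylor polynomial of degree $D$ of $\Psi_x$ at zero, evaluated at $\theta$. On $G$, (7), Lemma 2(ii) and the Lagrange remainder yield
$$|\mathbb E'\hat f_{\mathbf s}(x)-f(x)|\le C\xi^{-\beta}+(D+2)v_{D+1}|\theta|^{D+1}.$$
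The last term has expectation at most
$$(C\varepsilon)^{D+1}+\xi^{-\beta}(C\varepsilon+C\xi\varepsilon/D)^{D+1}.$$This is at most $C\xi^{-\beta}$, by (9) and because $\xi\varepsilon\le Cc_1D$. Together with (11), this proves the bias bound.

*Variance.* Write $\hat f_{\mathbf s}-f=U+V$, where $U=\mathbb 1_G\sum_{|\gamma|\le D}(\hat c_\gamma-c_\gamma)M_\gamma$. On $G$, (2) shows that the average of $g(y_t)$ over $J_0$ has conditional variance at most $CT^{-1}\int g^2$. Lemma 2(i) and Young's inequality give, for $h\in L^2(I)$,
$$\int k_\gamma(x,y)^2dy\le C\xi u_{|\gamma|}^2,\qquad\int\Big(\int_Ih(x)k_\gamma(x,y)\,dx\Big)^2dy\le Cu_{|\gamma|}^2\|h\|^2.$$
Using conditional independence, (10), Lemma 1 and (8), we obtain
$$\mathbb EU(x)^2\le C\Gamma\xi/T,\qquad\mathbb E\langle U,h\rangle^2\le C\Gamma\|h\|^2/T.\tag{12}$$

On $G$,
$$V(x)=\sum_{1\le|\gamma|\le D}c_\gamma(x)M_\gamma+\Psi_x(0)-f(x),\qquad|\Psi_x(0)-f(x)|\le2v_1|\theta|+C\xi^{-\beta}.$$
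Hence Lemma 1, (8), (10) and (11) imply
$$\mathbb EV(x)^2\le C(D/T+\Gamma\xi^{-2\beta}).\tag{13}$$
The pointwise variance bound follows from (12) and (13).

Finally, let $\Sigma_U,\Sigma_V$ be the second moment operators of $U,V$. Then $0\le\Sigma_{\mathbf s}\le2\Sigma_U+2\Sigma_V$. By (12),
$$\|\Sigma_U\|_{\rm HS}^2\le\|\Sigma_U\|_{\rm op}\operatorname{tr}\Sigma_U\le C\Gamma^2\xi/T^2,$$
while $\|\Sigma_V\|_{\rm HS}\le\operatorname{tr}\Sigma_V$ is controlled by (13). □

### Proofs of Theorems 1(a) and 2(a)

Since $r_a\ge T^{-\beta}$ and $\mathcal F$ is uniformly bounded, we may assume that $T$ is large.

*Reduction to independent blocks.* Under H2, (6) gives $n\ge m$ when $c$ is small, so the blocks are independent. Under H2′ we have $D\le D_0+c(\sqrt T+2)$, so $n\ge3L\sqrt T$ when $c$ is small. By Fact 1, replacing the joint law of the blocks by the product of their laws then changes it by at most
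$$CTe^{-2\sqrt T}\le CT^{-2\beta}$$
in total variation. This is negligible for the test and for the bounded estimator $\hat f_i$. The replacement preserves H1 and H3, and it preserves (2) within blocks. By Fact 2 it does not increase the maximal correlations between sites. We may therefore apply Proposition 1.

*The tuning.* From (6), $\xi^{-\beta}\le Cr_a$. We claim that
$$H_a:=\frac\Gamma N\Big(\frac{\xi^a+D}T+\xi^{-2\beta}\Big)\le Cr_a^2.\tag{14}$$
For small $c$, $\Gamma\le e^{C_0cD}\le C(e+Q_a)^{1/2}\le CN$. This handles the term $\xi^{-2\beta}$. If $Q_a\le1$, then $D$ and $\Gamma$ are bounded and $\xi^a/(NT)\le(NT)^{-2\beta/(2\beta+a)}$. If $Q_a>1$, use $\xi^a+D\le CDT^{a/2}$ and $N\ge Q_aT^{\beta-1+a/2}$ to get
$$\frac{\Gamma(\xi^a+D)}{NT}\le C\ell_aQ_a^{-1/2}T^{-\beta}\le C(T\ell_a)^{-\beta}.$$
This proves (14), and the calculation is valid for every real $N\ge1$.

*Estimation.* By Definition 2, the variance of the average over $\mathbf S_i$ is at most the largest single-site variance divided by $N_*$. Truncation cannot increase the error. Proposition 1 and (14), with $a=1$ and $N_*$ in place of $N$, prove Theorem 2(a).

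*Testing.* Put $r=r_{1/2}(N,T)$ and $\rho=\|f_1-f_2\|_{L^2(I)}$. By H3, $\Delta_1$ and $\Delta_2$ are independent. By Proposition 1 and (14), their means $m_j$ and covariance operators $\Sigma_j$ satisfy
$$\|m_j-(f_1-f_2)\|\le Cr,\qquad\|\Sigma_j\|_{\rm HS}\le CH_{1/2}\le Cr^2.$$
Consequently $|\mathbb EZ-\rho^2|\le C(r\rho+r^2)$, and
$$\operatorname{var}Z=\langle\Sigma_2m_1,m_1\rangle+\langle\Sigma_1m_2,m_2\rangle+\operatorname{tr}(\Sigma_1\Sigma_2)\le C(r^2\rho^2+r^4).$$
Reject when $Z>C_1^2r^2/4$. For large $C_1$, Chebyshev's inequality bounds the error probability by $C/C_1^2$, both when $\rho=0$ and when $\rho\ge C_1r$. □

### Proofs of Theorems 1(b) and 2(b)

*Reduction to centered samples.* For a density $q$, let $Z_1,\dots,Z_T$ be independent with density $q$, and let $P_q$ be the law of $w=(Z_t-\bar Z)_{t\le T}$. Suppose that the standardized version $f_q$ of $q$ belongs to $\mathcal F$. Then $\mathcal X_t=\nu+Z_t$ follows (1), with error density $f_q$, for every real $\nu$.

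Draw $\nu$ uniformly on $[-\Lambda,\Lambda]$, independently at each site. The data at a site are equivalent to $(w,\nu+\bar Z)$. Given the $Z_t$, the law of $\nu+\bar Z$ is within TV distance $|\bar Z|/(2\Lambda)$ of the law of $\nu$. Letting $\Lambda\to\infty$, it suffices to bound distances between the laws $P_q^{\otimes N}$, or between finite mixtures of them.

In each construction below we change the distribution on one region only. For testing, the other region keeps the density of the null hypothesis. If the two laws have TV distance less than $\zeta$, every test has risk at least $1-\zeta$. If their TV distance is less than $1/2$ and the two densities differ by $\delta$ at a point, every estimator has mean squared error at least $c\delta^2$ at that point in one of the two models.

Let $\varphi$ be the standard normal density. Let $g_0(y)=c'\{\sin(c''y)/y\}^6$, with constants chosen to make it a density of variance one. It has a finite fourth moment, and its Fourier transform vanishes outside some interval $[-b_0,b_0]$. Put $\delta=\xi^{-\beta}$ and
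$$q_\pm(y)=\varphi(y)(1\pm\delta\sin\xi y),\qquad g_\pm(y)=g_0(y)(1\pm\delta\sin\xi y).$$

**Lemma 3** *If $\xi^2\ge4T$, then $\mathrm{TV}(P_{q_+},P_{q_-})\le Ce^{-\xi^2/(2T)}$.*

**Lemma 4** *If $\xi>\max(1,b_0T)$, then $P_{g_+}=P_{g_-}$.*

Let $\mathcal H$ be the linear span of the functions $\psi(\xi\,\cdot-j)$, $j\in\mathbb Z$, with the inner product of $L^2(\mathbb R)$. For $h\in\mathcal H$ with $\|h\|_\infty\le1/4$, put $q_h=\varphi\cdot(1+h-\int h\varphi)$.

**Lemma 5** *Let $h,h'$ be independent, with a common law on a finite set of such functions, and let $z=T\langle h,h'\rangle$. Then*
$$1+\chi^2\big(\mathbb E_hP_{q_h}^{\otimes N},P_\varphi^{\otimes N}\big)\le\mathbb E\exp\big(CNe^{-\xi^2/T}|z|+2Nz^2\big).$$

In Lemma 5 we take
$$h(y)=\delta\psi(\xi y)\quad(a=1),\qquad h(y)=\delta\sum_{|j|\le R\xi/2}\epsilon_j\psi(\xi y-j)\quad(a=1/2),$$
where the $\epsilon_j$ are independent fair signs.

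*Admissibility and separation.* In all cases $\xi$ will exceed a large constant. The perturbations $h$ and $\delta\sin\xi y$ are $O(\delta)$ uniformly, and their Hölder norms are bounded in terms of $\beta$. Their spectra lie in $\{|\omega|\ge\xi\}$. It follows that $g_\pm$ are already standardized. It also follows that the integrals of the perturbations against $y^j\varphi(y)$, $j\le2$, are $O(e^{-\xi^2/4})$. Centering $h$ and standardizing $q_\pm$ or $q_h$ therefore change the densities on $I$ by $O(e^{-c\xi^2})=o(\delta)$. All the standardized densities belong to $\mathcal F$ when $L\ge L_0(\beta)$.

The pairs $(f_{q_+},f_{q_-})$ and $(g_+,g_-)$ are separated by $c\delta$, both in $L^2(I)$ and at the point $\pi/(2\xi)$. For $a=1$, the pair $(\varphi,f_{q_h})$ is separated by $c\delta$ at a point of $I$. For $a=1/2$ it is separated by $c\delta$ in $L^2(I)$, by the orthonormality and rapid decay of the translates of $\psi$.

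*Choice of $\xi$.* Let $C_1$ be a large constant, and write $\omega_a=\beta-1+a/2$. We obtain four lower bounds for the rate.

(i) Lemma 4 with $\xi=C_1T$ gives $cT^{-\beta}$.

(ii) Take $\xi^2=C_1T\log(e+N)$. By Lemma 3, the TV distance for $N$ sites is at most $CN(e+N)^{-C_1/2}$. This gives $c\{T\log(e+N)\}^{-\beta/2}$.

For the other two bounds put $\tau=T\xi^{-2\beta-a}$. If $a=1$, then $z=\tau$. If $a=1/2$, then $z=T\delta^2\xi^{-1}\sum_j\epsilon_j\epsilon_j'$, and Hoeffding's inequality gives $P(|z|>u\tau)\le2e^{-cu^2}$. In both cases, the $\chi^2$ divergence in Lemma 5 is as small as desired once
$$\tau\big(Ne^{-\xi^2/T}+\sqrt N\big)\tag{15}$$
is small enough.

(iii) For $\xi=C_1(NT)^{1/(2\beta+a)}$, (15) is at most $2C_1^{-2\beta-a}$. This gives $c(NT)^{-\beta/(2\beta+a)}$.

(iv) Suppose that $\omega_a>0$ and $N\le T^{2\omega_a}$. Take $\xi^2=C_1T\log(e+Q_a)$. Then $\tau\le C_1^{-\beta}T^{-\omega_a}$, so (15) is at most
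$$C_1^{-\beta}\Big(\frac{Q_a}{e+Q_a}+1\Big).$$
This gives $c\{T\log(e+Q_a)\}^{-\beta/2}$.

Outside the range of (iv) we have $\sqrt N\le Q_a\le N$, so (ii) gives the same bound. Combining that bound with (i) gives $c(T\ell_a)^{-\beta/2}$. Adding (iii) gives $cr_a(N,T)$. □

## Appendix C: Proofs of the auxiliary lemmas

*Proof of Lemma 1* The variables $A$ and $B^2$ are the medians of $\bar e'_l$ and of
$$W_l=\tfrac12(\bar q'_l+\bar q''_l)-\bar e'_l\bar e''_l,\qquad l\le\kappa,$$
where $\bar e$ and $\bar q$ denote averages of $e_t$ and $e_t^2$ over the indicated blocks. By (2),
$$\mathbb E(\bar e'_l)^2+\mathbb E(W_l-1)^2\le C\varepsilon^2.$$
If $\kappa$ independent events each have probability at most $\pi_0$, the probability that at least half of them occur is at most $2^\kappa\pi_0^{\kappa/2}$. Hence
$$P(|A|>u)+P(|B^2-1|>u)\le(C\varepsilon/u)^\kappa.$$
For $u\le1$ the same form of bound holds for $|B^{-2}-1|$, because $|B^{-2}-1|>u$ implies $|B^2-1|>u/2$.

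If $W_l\le\eta$, at least half of the pairs $(t,t')\in J'_l\times J''_l$ satisfy $|e_t-e_{t'}|\le2\sqrt\eta$. Each pair does so with probability at most $4L\sqrt\eta$. Markov's inequality gives $P(W_l\le\eta)\le8L\sqrt\eta$. For $u>1$ it follows that
$$P\big(W_l<(1+u)^{-1}\big)\le C\min(\varepsilon^2,u^{-1/2})\le C\varepsilon u^{-1/4},$$
and therefore $P(|B^{-2}-1|>u)\le(C\varepsilon)^{\kappa/2}u^{-\kappa/8}$.

Integrating these tails shows that $W=|A|+|B^{-2}-1|$ has $L^q$ norm at most $C\varepsilon$ for $1\le q\le\kappa/16$, provided that $\varepsilon$ is small. Since $|\theta|\le C(W+W^3)$ and $12D\le\kappa/16$, the lemma follows. □

*Proof of Lemma 2* The Paley–Wiener bound for $K$ implies
$$|K(t+w)|\le Ce^{C|w|}(1+|t|)^{-\beta-2},\qquad t\in\mathbb R,\ w\in\mathbb C.\tag{16}$$
Put $z(\theta)=\theta_1+\lambda(\theta)x$. Suppose that $\theta^\circ$ is real, $|\theta^\circ|\le1/8$ and $|\theta-\theta^\circ|\le r\le1/8$. Then $|z(\theta)-z(\theta^\circ)|\le Cr$, uniformly in $x\in I$.

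For (i), the case $\gamma=0$ is immediate. For $j=|\gamma|\ge1$, apply (16) and Cauchy's inequality on the polydisc with center zero and radius $r=\min(1/8,j/\xi)$. The resulting factor $e^{C\xi r}r^{-j}$ is at most $u_j$.

For (ii), let $z^\circ=z(\theta^\circ)$, and let $\pi^\circ$ be the Taylor polynomial of degree $k$ of $p$ at $z^\circ$. Then $|p(y)-\pi^\circ(y)|\le C|y-z^\circ|^\beta$ on $\mathbb R$. The kernel reproduces polynomials at real arguments, and hence at complex arguments by analyticity. Thus (16) gives
$$\Big|\int\xi K(\xi(z-y))p(y)\,dy-\pi^\circ(z)\Big|\le C\xi^{-\beta}e^{C\xi|z-z^\circ|},\qquad z\in\mathbb C.$$
Taking $z=z^\circ$ proves the first assertion.

For the second, write $\Psi_x(\theta)$ as $\lambda(\theta)\pi^\circ(z(\theta))$ plus a remainder. Apply Cauchy's inequality around $\theta^\circ$, with radius $1/8$ for the first term and radius $\min(1/8,j/\xi)$ for the remainder. The two coefficients of order $j$ are bounded by $C^j$ and $\xi^{-\beta}u_j$, respectively. □

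*Proof of Lemma 3* Under $\varphi$, the mean $\bar Z$ is $\mathcal N(0,1/T)$ and independent of $w$. The likelihood ratios of $P_{q_+}$ and $P_{q_-}$ with respect to $P_\varphi$ are therefore
$$L_+(w)=\mathbb EH_w(\bar Z),\qquad L_-(w)=\mathbb EH_w(\bar Z+\pi/\xi),$$
where $w$ is held fixed and
$$H_w(u)=\prod_t\{1+\delta\sin\xi(w_t+u)\}.$$
The function $H_w$ is nonnegative and has period $2\pi/\xi$. Modulo this period, the density of $\bar Z$ relative to the uniform law is
$$1+2\sum_{j\ge1}e^{-j^2\xi^2/(2T)}\cos(j\xi u).$$
It differs from $1$ by at most $\eta=3e^{-\xi^2/(2T)}<1/2$. Both $L_+(w)$ and $L_-(w)$ thus lie between $1-\eta$ and $1+\eta$ times the average of $H_w$ over a period. Hence $|L_+-L_-|\le4\eta L_+$, and integration completes the proof. □

*Proof of Lemma 4* The law $P_{g_\pm}$ is determined by the values of $\prod_t\hat g_\pm(\omega_t)$ on the hyperplane $\sum_t\omega_t=0$, where
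$$\hat g_\pm(\omega)=\hat g_0(\omega)\pm\frac\delta{2i}\{\hat g_0(\omega+\xi)-\hat g_0(\omega-\xi)\}$$
is the characteristic function. Expand the product. A nonzero term has $|\omega_t-j_t\xi|\le b_0$ with $j_t\in\{-1,0,1\}$ for every $t$. Then $\xi|\sum_tj_t|\le b_0T<\xi$, so $\sum_tj_t=0$. The number of nonzero $j_t$ is therefore even, and the term does not depend on the sign $\pm$. □

*Proof of Lemma 5* Work under $\varphi^{\otimes T}$ and let $\Pi$ be conditional expectation given $w$. With $h^\circ=h-\int h\varphi$, write
$$\prod_t(1+h^\circ(Z_t))=1+U_h+V_h,\qquad U_h=\sum_th^\circ(Z_t).$$
The likelihood ratio of $P_{q_h}$ is $L_h=1+\Pi U_h+\Pi V_h$. The quantity to be bounded is $\mathbb E\,\mathsf k(h,h')^N$, where $\mathsf k(h,h')=\mathbb E_\varphi L_hL_{h'}$.

*The linear term.* Let $(Z,Z')$ be standard bivariate normal with correlation $\rho$. Its characteristic function at $(\omega,\omega')$ is at most
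$$\exp\big\{-(|\omega|-|\omega'|)^2/2-(1-|\rho|)|\omega\omega'|\big\}.$$
Every $h\in\mathcal H$ has spectrum in $\{|\omega|\ge\xi\}$. Fourier inversion and Young's inequality therefore give
$$|\mathbb Eh(Z)h(Z')|\le Ce^{-(1-|\rho|)\xi^2}\|h\|^2.$$
The case $\rho=0$ bounds $(\int h\varphi)^2$, so the same estimate holds for the covariance.

Let $(Z'_t)$ be a copy of $(Z_t)$, conditionally independent given $w$. The correlation of $Z_t$ and $Z'_u$ is $\mathbb 1_{t=u}-1/T$. Hence
$$\mathbb E(\Pi U_h)^2=\sum_{t,u}\operatorname{cov}(h(Z_t),h(Z'_u))\le C\big(Te^{-\xi^2/T}+T^2e^{-(1-1/T)\xi^2}\big)\|h\|^2.$$
When $\xi^2\ge T\ge4$, the first term in parentheses dominates the second. When $\xi^2<T$, use instead $\mathbb E(\Pi U_h)^2\le\mathbb EU_h^2\le T\|h\|^2$. In both cases,
$$\mathbb E(\Pi U_h)^2\le\eta T\|h\|^2\quad\text{for all }h\in\mathcal H,\qquad\eta=Ce^{-\xi^2/T}.$$
Since $U_h$ is linear in $h$, this means that $\mathbb E(\Pi U_h\,\Pi U_{h'})\preceq\eta z$, where $z=T\langle h,h'\rangle$ is viewed as a kernel.

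*The remaining terms.* The operator $\Pi$ is a contraction, and $\operatorname{cov}(h(Z),h'(Z))\preceq\langle h,h'\rangle$. Fact 3 gives
$$\mathbb E(\Pi V_h\,\Pi V_{h'})\preceq\mathbb EV_hV_{h'}=\sum_{j=2}^T\binom Tj\operatorname{cov}(h(Z),h'(Z))^j\preceq e^z-1-z.$$
Both $\Pi U_h$ and $\Pi V_h$ are centered. Applying $(u+v)^2\le2u^2+2v^2$ to their linear combinations, we conclude that
$$0\preceq\mathsf k\preceq\mathsf k_1:=1+2\eta z+2(e^z-1-z).$$
By Fact 3, $\mathbb E\,\mathsf k^N\le\mathbb E\,\mathsf k_1^N$. Finally, $0\le e^z-1-z\le e^{z^2}-1$ implies $|\mathsf k_1|\le\exp(2\eta|z|+2z^2)$, which proves the lemma. □

## References

Arias-Castro E, Pelletier B, Saligrama V (2018) Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. J Nonparametr Stat 30:448–471

Bonhomme S, Jochmans K, Weidner M (2024) A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304

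Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Stat 39:1012–1041

Castellana JV, Leadbetter MR (1986) On smoothed probability density estimation for stationary processes. Stoch Process Appl 21:179–193

Comte F, Kappus J (2015) Density deconvolution from repeated measurements without symmetry assumption on the errors. J Multivar Anal 140:31–46

Dhaene G, Jochmans K (2015) Split-panel jackknife estimation of fixed-effect models. Rev Econ Stud 82:991–1030

Forzani L, Fraiman R, Llop P (2013) Density estimation for spatial-temporal models. TEST 22:321–342

Hahn J, Newey W (2004) Jackknife and analytical bias reduction for nonlinear panel models. Econometrica 72:1295–1319

Hart JD, Cañette I (2011) Nonparametric estimation of distributions in random effects models. J Comput Graph Stat 20:461–478

Ingster YI (1987) Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. Theory Probab Appl 31:333–337

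Kagan AM, Linnik YV, Rao CR (1973) Characterization problems in mathematical statistics. Wiley, New York

Koltchinskii V, Li M (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields 113:221–253

Li T, Vuong Q (1998) Nonparametric estimation of the measurement error model using multiple indicators. J Multivar Anal 65:139–165

Llop P, Forzani L, Fraiman R (2011) On local times, density estimation and supervised classification from functional data. J Multivar Anal 102:73–86

Meyer Y (1992) Wavelets and operators. Cambridge University Press, Cambridge

Nemirovski AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. Econometrica 16:1–32

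Pardo-Fernández JC (2007) Comparison of error distributions in nonparametric regression. Stat Probab Lett 77:350–356

Witsenhausen HS (1975) On sequences of pairs of dependent random variables. SIAM J Appl Math 28:100–113

Yu B (1994) Rates of convergence for empirical processes of stationary mixing sequences. Ann Probab 22:94–116
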